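\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\G}{\mathbb G}
\newcommand{\E}{\mathbb E}
\newcommand{\FT}{\mathcal F}
\newcommand{\ind}[1]{\mathbf 1\{#1\}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tH}{\widetilde H}
\DeclareMathOperator{\Log}{Log}

\begin{document}

\title{A short proof of the Donsker theorem for discretely observed compound Poisson processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a compound Poisson process sampled at a fixed frequency, Coca proved a joint functional central limit theorem for spectral estimators of the intensity, the drift, the atoms, and the jump and L\'evy distribution functions. We give a short proof of the whole theorem, for the same estimators. One deterministic smoothing inequality, applied to two different measures, bounds the bias and replaces the smoothed empirical process by the ordinary one. The probabilistic tools are Donsker's classical theorem and Hoeffding's inequality. The argument also gives a uniform linear expansion of the estimators and works under weaker assumptions.
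\end{abstract}

\section{Introduction}

Consider the compound Poisson process
\[
X_t=\gamma t+\sum_{j=1}^{\Pi_t}Y_j,\qquad t\ge0,
\]
where $\gamma\in\R$, the Poisson process $\Pi$ has intensity $\lambda>0$, and the jumps $Y_j$ are drawn from a distribution function $F$, independently of each other and of $\Pi$. Such processes describe, for instance, accumulated insurance claims or the input to a storage system. Suppose that only $X_\Delta,\dots,X_{n\Delta}$ are recorded, with $\Delta>0$ fixed. An increment may then contain any number of jumps, and recovering $F$ is a nonlinear inverse problem.

Coca \cite{C18} constructed estimators of $F$ and of the L\'evy distribution function $N=\lambda F$ such that
\[
\sqrt n\,(\widehat F_n-F)\qquad\text{and}\qquad\sqrt n\,(\widehat N_n-N)
\]
converge in law to Gaussian processes, in the uniform norm on $\R$. All parameters are unknown, and $F$ may have atoms on a lattice as well as a continuous part. The main result, \cite[Theorem 2.5]{C18}, says that this convergence holds jointly with that of estimators of the intensity, the drift, every atom and the total atomic mass. The limiting covariances match the information bounds of Trabs \cite{T15}. Our purpose is to prove this joint limit theorem by a short argument.

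The proof rests on a local property of the estimators. Each one integrates a test function $f_n$, which approximates a target $f$, against a kernel-smoothed inverse Fourier transform. At nearly every point $x$, including the possible atoms, $f_n$ is \emph{constant and equal to} $f(x)$ on a neighbourhood much wider than the bandwidth $h$. At such a point, convolution with the kernel $K_h$ changes almost nothing. This gives a bound on
\[
\int|f_n*K_h-f|\,d\rho
\]
that holds for every finite measure $\rho$ and for all the test functions at once (Lemma \ref{lem:smooth}). With $\rho$ equal to the L\'evy measure plus a point mass at zero, it bounds the bias. With $\rho$ equal to a convolution exponential of the L\'evy measure, it removes the kernel from the linear stochastic term. What remains is one ordinary empirical process on a fixed class of functions, so tightness, the covariance and joint convergence are obtained together.

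The only complete proof known to us is Coca's (see also the thesis \cite{C16}). It keeps the kernel in the stochastic term. Nine auxiliary results lead to the finite-dimensional limits, through the Lindeberg--Feller theorem and a separate bias calculation for each parameter. Tightness comes from a bracketing central limit theorem for classes that change with $n$, whose hypotheses are checked by splitting two measures into discrete and absolutely continuous parts. A further compactness argument gives joint convergence. None of these steps is needed below. We also avoid the maximal inequality of Neumann and Rei\ss\ \cite{NR09} for the empirical characteristic function, which is refined in \cite{C18} to control the quadratic remainder. Uniform consistency without a rate suffices to define the logarithm, and a pointwise variance then bounds the remainder.

Several ingredients come from earlier work. Buchmann and Gr\"ubel \cite{BG03} proved functional limit theorems for this problem, for positive jumps and in weighted norms. The spectral method is due to Belomestny and Rei\ss\ \cite{BR06}. Nickl and Rei\ss\ \cite{NR12} obtained a Donsker theorem for L\'evy measures away from the origin. In their Section 3.2 they point out that, in the compound Poisson case, deconvolution is convolution with a finite signed measure, so that the linear term is indexed by a Donsker class of functions of bounded variation. They also suggest exponentially small bandwidths, but leave the derivation open. We use their observation, as does \cite{C18}. From \cite{C18} we take the estimators, including the correction near the atoms that makes Lemma \ref{lem:smooth} possible, and the division into bias, linear term and remainder. The kernel tail estimate in that lemma also occurs in the individual calculations there.

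The other devices are classical. Removing a kernel by asymptotic equicontinuity goes back to Yukich \cite{Y92} and van der Vaart \cite{V94}; see \cite{GN08,BZ23} for developments. Lemma \ref{lem:ecf} is a weak form of a theorem of Cs\"org\H o and Totik \cite{CT83}. Pointwise moment bounds are a familiar way to treat spectral estimators, as discussed in \cite[Section 1.3]{C18b}. Related limit theorems, which do not contain the one proved here, concern high-frequency observations \cite{NRST16} and posterior distributions in a periodic model \cite{NS19}.

Section \ref{sec:main} gives the notation, the estimators and the statements. Section \ref{sec:proofs} contains three lemmas, of which the first two are standard, followed by the proofs of the theorems. No result of \cite{C18} is used.

\section{Main results}\label{sec:main}

\subsection{Definitions and notation}

For a finite signed measure $\sigma$ we write $\sigma f=\int f\,d\sigma$ and $\FT\sigma(u)=\int e^{iux}\sigma(dx)$, and $|\sigma|$ is its variation measure. The increments $Z_k=X_{k\Delta}-X_{(k-1)\Delta}$ are independent with a common law $P$. Put
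\[
P_n=\frac1n\sum_{k=1}^n\delta_{Z_k},\qquad \G_n=\sqrt n\,(P_n-P),\qquad \varphi=\FT P,\qquad\varphi_n=\FT P_n .
\]
The L\'evy measure $\nu$ has distribution function $N$ and mass $\lambda$, and
\begin{equation}\label{eq:LK}
\varphi(u)=\exp\big(\Delta(i\gamma u+\FT\nu(u)-\lambda)\big),\qquad|\varphi(u)|\ge e^{-2\lambda\Delta}.
\end{equation}
The law $P$ and its convolution inverse $\mu$ are given by series that converge in total variation:
\begin{equation}\label{eq:series}
P=e^{-\lambda\Delta}\,\delta_{\gamma\Delta}*\sum_{k\ge0}\frac{\Delta^k}{k!}\nu^{*k},\qquad
\mu:=e^{\lambda\Delta}\,\delta_{-\gamma\Delta}*\sum_{k\ge0}\frac{(-\Delta)^k}{k!}\nu^{*k}.
\end{equation}
Indeed $\FT\mu=1/\varphi$, so $\mu*P=\delta_0$. For bounded Borel $f$ define
\begin{equation}\label{eq:A}
Af(x):=\frac1\Delta\int f(x+y)\,\mu(dy),\qquad\text{so that}\qquad P(Af)=\frac{f(0)}\Delta .
\end{equation}
In the notation of \cite{C18}, $Af=\Delta^{-1}f*\FT^{-1}[\varphi^{-1}(-\cdot)]$.

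Let $\|f\|_{BV}$ be $\sup|f|$ plus the pointwise total variation of $f$. Convolution with $\sigma$ increases this norm by a factor of at most $|\sigma|(\R)$. We write $a\lesssim b$ if $a\le Cb$ with $C$ depending only on the model, the kernel and the tuning sequences, and $a\sim b$ if $a\lesssim b\lesssim a$. Convergence in law, denoted by $\to^{\mathcal L}$, and the symbols $o_{\Pr}$ and $O_{\Pr}$ refer to outer probability where necessary, as in \cite{VW96}.

\subsection{Assumptions and estimators}\label{sec:est}

Throughout, the atoms of $\nu$ lie in $\eps\Z\setminus\{0\}$ for a given $\eps>0$. For $j\in\Z\setminus\{0\}$ set
\[
q_j=\nu(\{\eps j\}),\qquad q=\sum_{j\ne0}q_j,\qquad p_j=q_j/\lambda,\qquad p=q/\lambda .
\]
The kernel $K$ is real, continuous and even, with
\begin{equation}\label{eq:K}
\int K=1,\qquad\operatorname{supp}\FT K\subseteq[-1,1],\qquad|K(x)|\lesssim(1+|x|)^{-2}.
\end{equation}
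In particular $K$ is smooth. As in \cite{C18}, we assume that $c:=2\big(\int_0^1K-K(1)\big)\neq0$. Write $K_h=h^{-1}K(\cdot/h)$. We take positive sequences $h_n,\eps_n\to0$ and $H_n,\tH_n\to\infty$, with $\eps_n<\eps/2$.

All the estimators are built from the linear functional
\[
S_n(f):=\frac1\Delta\int f(x)\,\FT^{-1}\big[\Log(\varphi_n)\,\FT K_{h_n}\big](x)\,dx,
\]
where $\Log\varphi_n$ is the continuous logarithm of $\varphi_n$ on $[-1/h_n,1/h_n]$ that vanishes at $0$. To estimate $N(t)$, the endpoint $t$ is first moved away from the lattice:
\[
\tau_n(t):=\begin{cases}
x-\eps_n&\text{if }t\in[x-\eps_n,x)\text{ for some }x\in\eps\Z,\\
x+\eps_n&\text{if }t\in[x,x+\eps_n]\text{ for some }x\in\eps\Z,\\
t&\text{otherwise.}
\end{cases}
\]
This map is nondecreasing and $|\tau_n(t)-t|\le\eps_n$. For every $x\in\eps\Z$,
\begin{equation}\label{eq:tau}
\tau_n(t)\ge x+\eps_n\ \text{ if }t\ge x,\qquad\tau_n(t)\le x-\eps_n\ \text{ if }t<x .
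\end{equation}
Each parameter $\theta$ in the following table has a test function $f_{\theta,n}$ and a target $f_\theta$.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|l|l}
\theta&f_{\theta,n}(x)&f_\theta(x)\\\hline
\lambda&\ind{\eps_n\le|x|\le H_n}&\ind{x\ne0}\\
N(t)&\ind{\eps_n\le|x|\le H_n,\ x\le\tau_n(t)}&\ind{x\ne0,\ x\le t}\\
q_j&\ind{|x-\eps j|<\eps_n}&\ind{x=\eps j}\\
\gamma&(ch_n)^{-1}x\,\ind{|x|<h_n}&0
\end{array}
\]
The estimators of \cite{C18} are $\hat\theta_n=S_n(f_{\theta,n})$ for the first three rows, together with
\[
\hat\gamma_n=h_nS_n(f_{\gamma,n}),\qquad
\hat q_n=\sum_{0<|j|\le\tH_n/\eps}\hat q_{j,n},\qquad
(\widehat F_n,\hat p_{j,n},\hat p_n)=\hat\lambda_n^{-1}(\widehat N_n,\hat q_{j,n},\hat q_n).
\]
An estimator is set to zero when its formula is undefined; the proof shows that the probability of this tends to zero. The remaining targets are $f_q(x)=\ind{x\in\eps\Z\setminus\{0\}}$ and
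\[
f_{F(t)}=\frac{f_{N(t)}-F(t)f_\lambda}\lambda,\qquad
f_{p_j}=\frac{f_{q_j}-p_jf_\lambda}\lambda,\qquad
f_p=\frac{f_q-pf_\lambda}\lambda .
\]
Every target vanishes at the origin.

\subsection{Central limit theorems}

We use the names of the parameters as indices. Let $\Theta_0$ consist of $\lambda$, $\gamma$, all $q_j$ and all $N(t)$, $t\in\R$. Let $\Theta_a$ be $\Theta_0$ together with all $p_j$ and all $F(t)$, and let $\Theta_b=\Theta_a\cup\{q,p\}$. The estimation errors are
\[
D_n(\theta):=\hat\theta_n-\theta\quad(\theta\ne\gamma),\qquad D_n(\gamma):=h_n^{-1}(\hat\gamma_n-\gamma).
\]
Let $\mathbb L$ be the centred Gaussian process on $\Theta_b$ with covariance
\begin{equation}\label{eq:cov}
\E\,\mathbb L(\theta)\mathbb L(\theta')=\int Af_\theta\;Af_{\theta'}\,dP .
\end{equation}
Thus $\mathbb L(\gamma)=0$, and a finite combination $\sum_ic_i\mathbb L(\theta_i)$ has variance $\int(Af)^2dP$ with $f=\sum_ic_if_{\theta_i}$. This is the limit in \cite{C18}. The existence of a tight version is part of what we prove.

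\begin{thm}[{Coca \cite[Theorem 2.5]{C18}}]\label{thm:coca}
In the setting of Section \ref{sec:est}, suppose that the non-atomic part of $\nu$ gives mass $\lesssim(\log(1/\delta))^{-\alpha}$ to every interval of length $\delta\le1/2$. Let
\[
h_n\sim\exp(-n^{\vartheta_h}),\qquad\eps_n\sim\exp(-n^{\vartheta_\eps}),\qquad H_n\sim\exp(n^{\vartheta_H}).
\]
\begin{enumerate}
\item[(a)] Suppose that $\alpha>4$, that $\int\log^\beta(\max\{|x|,e\})\,\nu(dx)<\infty$ for some $\beta>2$, and that
\[
1/\alpha<2\vartheta_\eps\le\vartheta_h<1/4,\qquad1/(2\beta)\le\vartheta_H<\vartheta_h .
\]
Then $(\sqrt nD_n(\theta))_{\theta\in\Theta_a}\to^{\mathcal L}(\mathbb L(\theta))_{\theta\in\Theta_a}$ in the product space $\R^{\mathbb N}\times\ell^\infty(\R)^2$, where the last two factors carry the coordinates $N(t)$ and $F(t)$.
\item[(b)] Suppose that $\int|x|^\beta\nu(dx)<\infty$ for some $\beta>1$, that $\alpha>8\beta/(\beta-1)$, and that $\tH_n\sim n^{\tilde\vartheta}$, with
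\[
1/(2\beta)\le\tilde\vartheta<1/2,\qquad2/\alpha<2\vartheta_\eps\le\vartheta_h<(1-2\tilde\vartheta)/4,\qquad0<\vartheta_H<\vartheta_h .
\]
Then the same convergence holds with $\Theta_b$ in place of $\Theta_a$.
\end{enumerate}
\end{thm}

The original statement also assumes that the non-atomic part of $\nu$ is absolutely continuous and that the decay exponent in \eqref{eq:K} exceeds $2$. We need neither assumption.

Theorem \ref{thm:coca} follows from a statement in which no exponents appear. For a finite positive measure $\rho$ put
\[
\omega_n(\rho):=\sup_{t\in\R}\rho\big((t-2\eps_n,t+2\eps_n)\setminus\eps\Z\big)+\rho(|x|>H_n/2),
\]
and let
\[
r_n:=\frac{\log(H_n/h_n)}n+\frac{h_n}{\eps_n^2}+\omega_n(\nu).
\]
These three terms come from the nonlinearity, the tails of the kernel and the regularity of $\nu$.

\begin{thm}\label{thm:main}
In the setting of Section \ref{sec:est}, suppose that either
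\begin{enumerate}
\item[(a)] $r_n=o(n^{-1/2})$ and $\Theta=\Theta_a$; or
\item[(b)] $\tH_nr_n+\nu(|x|>\tH_n)=o(n^{-1/2})$ and $\Theta=\Theta_b$.
\end{enumerate}
Then
\begin{equation}\label{eq:linear}
\sup_{\theta\in\Theta}\big|\sqrt n\,D_n(\theta)-\G_nAf_\theta\big|=o_{\Pr}(1),
\end{equation}
and $\sqrt nD_n\to^{\mathcal L}\mathbb L$ in $\ell^\infty(\Theta)$, with a tight limit.
\end{thm}

Here the convergence is uniform over the atoms as well. Section \ref{sec:exponents} shows that, with suitable tuning, Theorem \ref{thm:coca}(a) extends to all $\alpha,\beta>1$, and part (b) to $\alpha>(\beta+1)/(\beta-1)$.

\section{Proofs}\label{sec:proofs}

Both cases of Theorem \ref{thm:main} give $r_n=o(n^{-1/2})$. We may therefore take $n$ so large that $h_n\le\eps_n\le H_n/2$. Write
\[
g_{\theta,n}:=f_{\theta,n}*K_{h_n}.
\]
From the table, and because $\|K_h\|_1=\|K\|_1$, we have uniformly in $n$ and $\theta\in\Theta_0$
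\begin{equation}\label{eq:BV}
\|f_\theta\|_{BV}+\|f_{\theta,n}\|_{BV}+\|g_{\theta,n}\|_{BV}\lesssim1,\qquad\|f_{\theta,n}\|_1\lesssim H_n .
\end{equation}

\subsection{Auxiliary results}

Donsker's theorem states that, for any law $P$ on $\R$, the process $t\mapsto\G_n((-\infty,t])$ converges in law in $\ell^\infty(\R)$ to a tight Gaussian limit. We use it in the following textbook form \cite[Example 19.11]{V98}. We recall the well-known deduction (compare \cite{RW17}), which needs no entropy estimate.

\begin{lem}\label{lem:donsker}
Let $\mathcal G$ consist of a ball $\{g:\|g\|_{BV}\le C\}$ and finitely many bounded Borel functions. Then $\G_n\to^{\mathcal L}\G$ in $\ell^\infty(\mathcal G)$, where $\G$ is tight, centred and Gaussian with covariance $P(g_1g_2)-Pg_1\,Pg_2$. Moreover, for any $a_n\to0$,
\begin{equation}\label{eq:equi}
\sup\{|\G_ng|:g\in\mathcal G,\ P|g|\le a_n\}=o_{\Pr}(1).
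\end{equation}
\end{lem}

\begin{proof}
Let $\sigma$ be a finite signed measure with $\sigma(\R)=0$. For bounded monotone $g$ we have $\sigma g=\int_{\inf g}^{\sup g}\sigma(g>s)\,ds$, and the sets $\{g>s\}$ are half-lines. By the Jordan decomposition, $|\sigma g|\le\|g\|_{BV}\sup_t|\sigma((-\infty,t])|$ for all $g$ of bounded variation. On the ball, $\G_n$ is therefore a bounded linear image of the process in Donsker's theorem, and so it is asymptotically tight. Adding finitely many coordinates preserves this, and the multivariate central limit theorem identifies the limit. Any such convergence implies asymptotic equicontinuity of $\G_n$ in $L^2(P)$ \cite[Section 2.1.2]{VW96}. Since $0\in\mathcal G$ and $Pg^2\le\sup|g|\cdot P|g|$, this gives \eqref{eq:equi}.
\end{proof}

\begin{lem}[cf.\ \cite{CT83}]\label{lem:ecf}
If $\log(1/h_n)=o(n)$, then $\sup_{|u|\le1/h_n}|\varphi_n(u)-\varphi(u)|=o_{\Pr}(1)$.
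\end{lem}

\begin{proof}
Given $\kappa>0$, choose $\delta>0$ such that $m(x)=\min\{2,\delta|x|\}$ satisfies $Pm<\kappa$. With probability tending to one, $P_nm<\kappa$ too. In that case $\varphi$ and $\varphi_n$ each vary by less than $\kappa$ over any interval of length $\delta$. By Hoeffding's inequality for the real and imaginary parts, the probability that $|\varphi_n-\varphi|>2\kappa$ somewhere on $\delta\Z\cap[-1/h_n,1/h_n]$ is at most $4(1+2/(\delta h_n))e^{-n\kappa^2/2}\to0$. Hence the supremum is at most $4\kappa$ with probability tending to one.
\end{proof}

The next lemma is the smoothing inequality described in the introduction.

\begin{lem}\label{lem:smooth}
For every finite positive measure $\rho$,
\[
\sup_{\theta\in\Theta_0}\int|g_{\theta,n}-f_\theta|\,d\rho\ \lesssim\ \rho(\R)\,\frac{h_n}{\eps_n}+\omega_n(\rho).
\]
If all atoms of $\rho$ lie in $\eps\Z$, the right-hand side tends to zero.
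\end{lem}

\begin{proof}
Fix $\theta$. Call $x$ \emph{good} if $f_{\theta,n}(y)=f_\theta(x)$ whenever $|y-x|<\eps_n$. At a good point, \eqref{eq:K} gives
\begin{equation}\label{eq:good}
|g_{\theta,n}(x)-f_\theta(x)|
=\Big|\int_{|y|\ge\eps_n}\big(f_{\theta,n}(x-y)-f_\theta(x)\big)K_{h_n}(y)\,dy\Big|
\lesssim\int_{|y|\ge\eps_n/h_n}|K|\lesssim\frac{h_n}{\eps_n}.
\end{equation}
Put $t_\theta=t$ for $\theta=N(t)$, $t_\theta=\eps j$ for $\theta=q_j$, and $t_\theta=0$ for $\theta=\lambda,\gamma$. Let $|x|\le H_n/2$, so that the truncation at $H_n$ has no effect within distance $\eps_n$ of $x$. We read two facts from the table.
\begin{itemize}
\item If $x\in\eps\Z$, then $x$ is good, by \eqref{eq:tau} and $\eps_n<\eps/2$. The only exception is $x=0$ for $\theta=\gamma$. There $g_{\gamma,n}(0)=0=f_\gamma(0)$, because $f_{\gamma,n}$ is odd and $K$ is even.
\item If $x$ is at distance at least $2\eps_n$ from both $0$ and $t_\theta$, then $x$ is good, because $|\tau_n(t)-t|\le\eps_n$ and $h_n\le\eps_n$.
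\end{itemize}
So $|g_{\theta,n}-f_\theta|\lesssim h_n/\eps_n$ except on $\{|x|>H_n/2\}$ and at the non-lattice points of two open intervals of length $4\eps_n$. This exceptional set has $\rho$-measure at most $2\omega_n(\rho)$, and on it the integrand is bounded by \eqref{eq:BV}. The inequality follows.

If all atoms of $\rho$ lie in $\eps\Z$, the restriction of $\rho$ to $\R\setminus\eps\Z$ has a uniformly continuous distribution function, so $\omega_n(\rho)\to0$. Also $h_n/\eps_n\lesssim r_n\to0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\noindent\textit{Linearisation.}
Put $z_n=\varphi_n/\varphi-1=\FT[\mu*(P_n-P)]$. By \eqref{eq:LK} and Lemma \ref{lem:ecf}, the event that $|z_n|\le1/2$ on $[-1/h_n,1/h_n]$ has probability tending to one. We work on this event. On that interval, with the principal logarithm on the right,
\[
\Log\varphi_n(u)=\Delta\big(i\gamma u+\FT[\nu-\lambda\delta_0](u)\big)+\log(1+z_n(u)),
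\]
since both sides are continuous logarithms of $\varphi_n$ that vanish at $0$. Moreover $|\log(1+z_n)-z_n|\le|z_n|^2$.

Let $\theta\in\Theta_0$ and $g=g_{\theta,n}$. This function is continuous and integrable, and $\FT g$ is supported in $[-1/h_n,1/h_n]$. Fubini's theorem, the symmetry of $K$ and Fourier inversion give
\[
S_n(f_{\theta,n})=\frac1{2\pi\Delta}\int\FT g(-u)\Log\varphi_n(u)\,du,\qquad
g(x)=\frac1{2\pi}\int\FT g(-u)e^{iux}\,du .
\]
The second formula can be differentiated at $0$ and integrated against any finite signed measure. Consequently
\begin{equation}\label{eq:master}
S_n(f_{\theta,n})=\gamma\,g_{\theta,n}'(0)+(\nu-\lambda\delta_0)g_{\theta,n}+n^{-1/2}\,\G_nAg_{\theta,n}+R_n(\theta),
\end{equation}
where $|R_n(\theta)|\lesssim\int|\FT g_{\theta,n}(-u)|\,|z_n(u)|^2du$.

\medskip\noindent\textit{The remainder.}
By \eqref{eq:BV}, $|\FT g_{\theta,n}(u)|\le\|K\|_1|\FT f_{\theta,n}(u)|\lesssim\min\{H_n,1/|u|\}$. Hence
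\[
\sup_{\theta\in\Theta_0}|R_n(\theta)|\lesssim\int_{|u|\le1/h_n}\min\{H_n,1/|u|\}\,|z_n(u)|^2\,du .
\]
Since $\E|z_n(u)|^2\le e^{4\lambda\Delta}/n$, this integral has expectation $\lesssim n^{-1}\log(H_n/h_n)$. It is therefore $O_{\Pr}(r_n)$.

\medskip\noindent\textit{The drift and the bias.}
We have $g_{\theta,n}'(0)=-\int f_{\theta,n}K_{h_n}'$. For $\theta=\gamma$, integration by parts and the definition of $c$ give
\[
g_{\gamma,n}'(0)=-\frac1{ch_n}\int_{-1}^1yK'(y)\,dy=\frac1{h_n}.
\]
Every other $f_{\theta,n}$ is the indicator of at most two intervals outside $(-\eps_n,\eps_n)$. For these,
\[
|g_{\theta,n}'(0)|\le4\sup_{|x|\ge\eps_n}|K_{h_n}(x)|\lesssim h_n/\eps_n^2\le r_n .
\]
Lemma \ref{lem:smooth} with $\rho=\nu+\lambda\delta_0$, for which $\omega_n(\rho)=\omega_n(\nu)$, shows that
\[
(\nu-\lambda\delta_0)g_{\theta,n}=(\nu-\lambda\delta_0)f_\theta+O(r_n)=\nu f_\theta+O(r_n).
\]
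Here $\nu f_\theta=\theta$ for $\theta\ne\gamma$, and $\nu f_\gamma=0$. So \eqref{eq:master} becomes
\begin{equation}\label{eq:smoothed}
\sup_{\theta\in\Theta_0}\big|D_n(\theta)-n^{-1/2}\,\G_nAg_{\theta,n}\big|=O_{\Pr}(r_n).
\end{equation}

\medskip\noindent\textit{Removal of the kernel.}
The two translations in \eqref{eq:series} cancel, so
\[
|\mu|*P\le\rho:=\sum_{k\ge0}\frac{(2\Delta)^k}{k!}\,\nu^{*k}.
\]
All atoms of this finite measure lie in the group $\eps\Z$, because a convolution with an atomless factor is atomless. By \eqref{eq:A} and a second use of Lemma \ref{lem:smooth},
\[
\sup_{\theta\in\Theta_0}P\big|A(g_{\theta,n}-f_\theta)\big|\le\frac1\Delta\sup_{\theta\in\Theta_0}\int|g_{\theta,n}-f_\theta|\,d\rho\to0 .
\]
The functions $A(g_{\theta,n}-f_\theta)$ lie in a fixed $BV$ ball, by \eqref{eq:BV}. Thus \eqref{eq:equi} shows that $\G_nA(g_{\theta,n}-f_\theta)=o_{\Pr}(1)$ uniformly in $\theta\in\Theta_0$. Together with \eqref{eq:smoothed}, this proves \eqref{eq:linear} over $\Theta_0$.

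\medskip\noindent\textit{The total atomic mass, in case (b).}
Let $f_{q,n}=\sum_{0<|j|\le\tH_n/\eps}f_{q_j,n}$, which is again an indicator, and let $g_{q,n}=f_{q,n}*K_{h_n}$. Summing the uniform bound \eqref{eq:smoothed} over these $j$ gives
\[
D_n(q)=n^{-1/2}\,\G_nAg_{q,n}+O_{\Pr}\big(\tH_nr_n+\nu(|x|>\tH_n)\big).
\]
Each fixed $x$ is good for $\theta=q$ once $n$ is large. By \eqref{eq:good}, $g_{q,n}\to f_q$ pointwise and boundedly, and hence so does $Ag_{q,n}\to Af_q$. The variance of $\G_nA(g_{q,n}-f_q)$ therefore tends to zero by dominated convergence. This proves \eqref{eq:linear} for $\theta=q$.

\medskip\noindent\textit{Ratios and joint convergence.}
All the functions $Af_\theta$, $\theta\in\Theta_a$, lie in one $BV$ ball, and $Af_q$ and $Af_p$ are bounded. By Lemma \ref{lem:donsker}, the process $(\G_nAf_\theta)_\theta$ converges in law in $\ell^\infty(\Theta_b)$ to the tight Gaussian process $(\G Af_\theta)_\theta$. Its covariance is \eqref{eq:cov}, because $P(Af_\theta)=f_\theta(0)/\Delta=0$. In particular $\sup_\theta|\G_nAf_\theta|=O_{\Pr}(1)$ and $\hat\lambda_n=\lambda+o_{\Pr}(1)$.

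Finally, let $\theta$ be $N(t)$, $q_j$ or, in case (b), $q$. Then $0\le\theta\le\lambda$, and uniformly in these $\theta$
\[
\sqrt n\Big(\frac{\hat\theta_n}{\hat\lambda_n}-\frac\theta\lambda\Big)
=\frac{\sqrt n}{\hat\lambda_n}\Big(D_n(\theta)-\frac\theta\lambda D_n(\lambda)\Big)
=\frac1\lambda\,\G_nA\Big(f_\theta-\frac\theta\lambda f_\lambda\Big)+o_{\Pr}(1).
\]
This is \eqref{eq:linear} for $F(t)$, $p_j$ and $p$. So \eqref{eq:linear} holds over all of $\Theta$, and Slutsky's lemma gives $\sqrt nD_n\to^{\mathcal L}\mathbb L$ in $\ell^\infty(\Theta)$.\qed

\subsection{Proof of Theorem \ref{thm:coca}}\label{sec:exponents}

The natural map from $\ell^\infty(\Theta)$ to $\R^{\mathbb N}\times\ell^\infty(\R)^2$ is continuous, so it suffices to check the hypotheses of Theorem \ref{thm:main}. Since $0<\vartheta_\eps<\vartheta_h$, the ratio $h_n/\eps_n^2$ decays faster than any power of $n$. Hence
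\[
r_n\lesssim n^{\max\{\vartheta_h,\vartheta_H\}-1}+n^{-\alpha\vartheta_\eps}+\nu(|x|>H_n/2).
\]

In part (a), the logarithmic moment gives $\nu(|x|>H_n/2)=o((\log H_n)^{-\beta})=o(n^{-\beta\vartheta_H})$. So $r_n=o(n^{-1/2})$ whenever
\begin{equation}\label{eq:rangea}
\frac1{2\alpha}<\vartheta_\eps<\vartheta_h<\frac12,\qquad\frac1{2\beta}\le\vartheta_H<\frac12 .
\end{equation}

In part (b), the polynomial moment gives $\nu(|x|>\tH_n)=o(n^{-\beta\tilde\vartheta})$, and $\nu(|x|>H_n/2)$ decays faster than any power of $n$. So hypothesis (b) of Theorem \ref{thm:main} holds whenever
\begin{equation}\label{eq:rangeb}
\tilde\vartheta\ge\frac1{2\beta},\qquad\frac{1/2+\tilde\vartheta}\alpha<\vartheta_\eps<\vartheta_h<\frac12-\tilde\vartheta,\qquad0<\vartheta_H<\frac12-\tilde\vartheta .
\end{equation}
The ranges in parts (a) and (b) of Theorem \ref{thm:coca} are contained in \eqref{eq:rangea} and \eqref{eq:rangeb}, respectively.\qed

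\medskip
The range \eqref{eq:rangea} is non-empty for all $\alpha,\beta>1$. Taking $\tilde\vartheta=1/(2\beta)$ shows that \eqref{eq:rangeb} is non-empty for $\beta>1$ and $\alpha>(\beta+1)/(\beta-1)$. This gives the extensions stated after Theorem \ref{thm:main}.

\end{document}
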